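# The limit of s-semismoothness for projections onto intersections of two infinite-dimensional second-order cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $C$ be the intersection of two invertible linear images of the second-order cone in a Hilbert space, and assume that they have a common interior point. We show that the metric projection onto $C$ is everywhere B-differentiable and that exactly one of three cases occurs: it has a slanting function of order $1$; the best order of a slanting function is $1/2$; or it has no slanting function in any neighborhood of the origin. An explicit operator criterion decides the case. The third case occurs in every infinite-dimensional Hilbert space, for the second-order cone and an arbitrarily small trace-class perturbation of it. It never occurs for a finite-rank perturbation. We also construct a strongly monotone linear complementarity problem over such an intersection for which Newton's method, applied to the natural residual, has cycles arbitrarily close to the solution.

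**Keywords:** Hilbert space; infinite-dimensional second-order cone; metric projection; slanting function; semismooth Newton method

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space of dimension at least three and $e\in\mathcal H$ is a unit vector. Writing $x=x'+\lambda e$ with $x'\perp e$, we put
$$\mathbb K=\{x'+\lambda e\mid \lambda\ge\|x'\|\},\qquad J(x'+\lambda e)=x'-\lambda e .$$
By a *Lorentz cone* we mean a set $\{x\mid Sx\in\mathbb K\}$, where $S$ is a bounded operator with a bounded inverse. We fix two of them,
$$K_i=\{x\mid S_ix\in\mathbb K\},\qquad A_i=S_i^*JS_i,\qquad q_i(x)=\langle A_ix,x\rangle\qquad(i=1,2),$$
and always assume Slater's condition
$$\operatorname{int}K_1\cap\operatorname{int}K_2\ne\emptyset. \tag{1}$$
Our subject is the metric projection $\Pi$ onto $C=K_1\cap K_2$.

A nonzero $p\in\partial K_1\cap\partial K_2$ is a *contact point* if $A_2p=\mu A_1p$ for some $\mu>0$, that is, if the two boundaries are tangent at $p$. To such a point we attach
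$$\ell=A_1p,\qquad B=\mu^{-1}A_2-A_1,\qquad \mathcal Z=\{Bz\mid \langle Bz,z\rangle=0,\ \langle\ell,z\rangle\neq0\}. \tag{2}$$
We call $p$ *singular* if $\ell$ lies in the closure of $\mathcal Z$. This property depends only on the ray through $p$.

The interest in $\Pi$ comes from the complementarity problem
$$x\in C,\qquad T(x)\in C^*,\qquad\langle x,T(x)\rangle=0, \tag{3}$$
where $C^*$ is the dual cone. Its solutions are the zeros of the natural residual $x-\Pi(x-T(x))$. Fast convergence of Newton's method for such an equation is proved from semismoothness in finite dimensions [1], and from slanting functions in infinite dimensions [2]. Yang, Chang and Chen [3] showed that the vector-valued function $f^{\mathcal H}$ associated with $\mathbb K$ inherits continuity and differentiability properties from the scalar function $f$. Under a B-differentiability assumption it also inherits s-semismoothness. Their results cover the projection onto $\mathbb K$, where $f(t)=\max\{t,0\}$. Thus nothing is lost in passing to infinite dimensions with one cone, and we ask whether this remains true with two.

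In finite dimensions the projections onto $\mathbb K$ and onto its affine slices are strongly semismooth [4,5]. For finitely many second-order cone constraints the projection is semialgebraic, so it is semismooth of some positive order at each point by the theorem of Bolte, Daniilidis and Lewis [6]. The closest earlier work we know is that of Chen, Ma and Sun [7]. They showed that this order can be arbitrarily small, using a number of constraints that grows as the order decreases. The classical examples in which semismoothness fails altogether have infinitely many constraints or pieces. They include the convex sets of Kruskal [8] and Shapiro [9], Kummer's function with cycling Newton iterates [10], and the positive part on $L^2$ with its usual generalized derivative [11].

We show that two Lorentz cones suffice, and we determine exactly when the failure occurs. Under (1), the mapping $\Pi$ is always B-differentiable, and Proposition 4.2 gives the following alternatives.

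- If there is no singular contact point, $\Pi$ has a slanting function of order $1$.
- If there is one and $B$ has closed range, the best order is $1/2$.
- If there is one and the range of $B$ is not closed, $\Pi$ has no slanting function in any neighborhood of the origin.

So there is a gap: for these projections, slant differentiability near the origin already forces order $1/2$ everywhere. Corollary 4.1 shows how small a perturbation of $\mathbb K$ produces the third case, and Section 5 shows that Newton's method can then cycle.

It is asked in [3, Section 5] whether a Lipschitz mapping must be slantly differentiable in a neighborhood of a point. A negative answer for general mappings can be read off from Kummer's function. Our examples give one within the setting of second-order cones. As in [8,9], the cause is a sequence of ever flatter corners. Here two quadratic inequalities create all of them.

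## 2. Preliminaries

We write $a\lesssim b$ if $a\le cb$ for a positive constant $c$, and $a\asymp b$ if $a\lesssim b\lesssim a$. Constants may depend on the cones and on the base point, but not on increments or sequence indices. The identity operator is $I$.

**Lemma 2.1.** *Let $K=\{x\mid Sx\in\mathbb K\}$ be a Lorentz cone, $A=S^*JS$ and $q(x)=\langle Ax,x\rangle$. There is $c>0$ such that the following hold for every nonzero $x\in\partial K$.*

(a) *Near $x$ we have $K=\{q\le0\}$ and $\partial K=\{q=0\}$. The normal cone at $x$ is $\mathbb R_+Ax$.*

(b) *If $v\perp Ax$, then $q(v)\ge c\operatorname{dist}(v,\mathbb Rx)^2$.*

(c) *If $\tilde x\in K$ and $\|x\|=\|\tilde x\|=1$, then $-\langle Ax,\tilde x\rangle\ge c\|x-\tilde x\|^2$.*

(d) *There is $\eta>0$ such that $q(z)\asymp\|z\|^2$ whenever $z\perp x$ and $|\langle Ax,z\rangle|\le\eta\|z\|$.*

**Proof.** Write $Sx=a(e+w)$ with $a>0$, $w\perp e$ and $\|w\|=1$. Part (a) follows from $a>0$ and $Ax\neq0$.

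(b) The condition $v\perp Ax$ means that $Sv=\tau Sx+v''$ with $\tau\in\mathbb R$ and $v''\perp e,w$. Then $q(v)=\|v''\|^2=\|S(v-\tau x)\|^2$.

(c) Write $S\tilde x=\tilde a(e+\tilde w)$ with $\tilde w\perp e$ and $\|\tilde w\|\le1$. Both $a$ and $\tilde a$ lie between $(\sqrt2\|S^{-1}\|)^{-1}$ and $\|S\|$. The claim follows from
$$-\langle Ax,\tilde x\rangle=a\tilde a(1-\langle w,\tilde w\rangle)\ge\tfrac12a\tilde a\|w-\tilde w\|^2$$
and $\|x-\tilde x\|\le2a\|x/a-\tilde x/\tilde a\|=2a\|S^{-1}(w-\tilde w)\|$.

(d) Since $Ax\perp x$, such a $z$ is within $\eta\|z\|/\|Ax\|$ of $\{x,Ax\}^\perp$. On this subspace $q$ is coercive by (b). □

When we work at a contact point we multiply $S_2$ by $\mu^{-1/2}$. This changes neither $K_2$ nor $B$, and it gives
$$A_1p=A_2p=\ell,\qquad B=A_2-A_1,\qquad Bp=0,\qquad \ell\perp p .$$

**Lemma 2.2.** *If $p$ is a singular contact point, then every contact point is a positive multiple of $p$.*

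**Proof.** Let $\tilde p$ be a contact point with $A_2\tilde p=\tilde\mu A_1\tilde p$. Then $0=\langle B\tilde p,p\rangle=(\tilde\mu-1)\langle\ell,\tilde p\rangle$. If $\tilde\mu=1$, then $B\tilde p=0$, so $\tilde p$ is orthogonal to $\overline{\operatorname{ran}B}$, which contains $\ell$. In both cases $\langle\ell,\tilde p\rangle=0$, and Lemma 2.1(c) applies. □

By (1), the normal cone of $C$ at any point is the sum of the normal cones of $K_1$ and $K_2$. Let $\Sigma$ be the set of all $y$ for which $\Pi(y)$ is a singular contact point. By Lemma 2.2, either $\Sigma$ is empty or
$$\Sigma=\{\tau p+\Lambda\ell\mid\tau>0,\ \Lambda\ge0\}. \tag{4}$$

We now recall the notions of [2,3]. The one-sided directional derivative of $F:\mathcal H\to\mathcal H$ is denoted by $\delta^+F(y;h)$. The mapping $F$ is *B-differentiable* at $y$ if this derivative exists for all $h$ and $F(y+h)-F(y)-\delta^+F(y;h)=o(\|h\|)$.

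**Definition 2.1.** An operator-valued mapping $G$ is a *slanting function* for $F$ at $y$ if it is bounded in operator norm near $y$ and
$$F(y+h)-F(y)-G(y+h)h=o(\|h\|).$$
It has *order* $\rho>0$ at $y$ if this remainder is $O(\|h\|^{1+\rho})$. It is a slanting function *in an open set* if it is one at every point of that set.

**Definition 2.2.** $F$ is *s-semismooth* at $y$ if it has a slanting function $G$ in a neighborhood of $y$ with two further properties.

(a) The limit $\lim_{t\downarrow0}G(y+th)h$ exists for every $h$ and equals $G(y+h)h+o(\|h\|)$.

(b) $G(y+h)h-Nh=o(\|h\|)$ for all limits $N$ of sequences $G(y_j)$ with $y_j\to y+h$.

Part (a) of the next lemma is a quantitative form of [3, Proposition 5.2(a)]. It will let us exclude all slanting functions at once.

**Lemma 2.3.** *Let $F$ be Lipschitz, let $\rho\ge0$, and suppose that*
$$\|F(y_0+h)-F(y_0)-G(y_0+h)h\|\le c\|h\|^{1+\rho}\qquad(\|h\|<r). \tag{5}$$

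(a) *If $\|h\|<r$, $G$ is a slanting function at $y_0+h$, and $\delta^+F(y_0+h;h)$ exists, then*
$$\|F(y_0+h)-F(y_0)-\delta^+F(y_0+h;h)\|\le c\|h\|^{1+\rho}.$$

(b) *If $\rho>0$ and $G$ is a slanting function at all points outside a proper closed subspace $L$, then $F$ is B-differentiable at $y_0$.*

(c) *If $G$ is a slanting function in a neighborhood of $y_0$ and $F$ is B-differentiable at $y_0$, then $F$ is s-semismooth at $y_0$.*

**Proof.** If $G$ is a slanting function at $y$ and $\delta^+F(y;h)$ exists, Definition 2.1 gives
$$\lim_{t\downarrow0}G(y+th)h=\delta^+F(y;h). \tag{6}$$

(a) Apply (5) to $(1+t)h$, let $t\downarrow0$, and use (6) at $y=y_0+h$.

(b) For a unit vector $u$ put $\varphi_u(t)=(F(y_0+tu)-F(y_0))/t$. This function is locally Lipschitz on $(0,r)$ with values in a Hilbert space, so it is the integral of its derivative. If $u\notin L$, the ray $y_0+tu$ meets $L$ at most once, and (a) gives $\|\varphi_u'(t)\|\le ct^{\rho-1}$ almost everywhere. Hence
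$$\|\varphi_u(t)-\varphi_u(t')\|\le ct^\rho/\rho\qquad(0<t'<t<r).$$
By continuity this holds for every unit vector $u$. So $\varphi_u(t)$ converges as $t\downarrow0$, uniformly in $u$.

(c) By (6), the limit in Definition 2.2(a) is $\delta^+F(y_0;h)$. This vector and $G(y_0+h)h$ both equal $F(y_0+h)-F(y_0)+o(\|h\|)$. The same holds for $Nh$, uniformly in $N$, as one sees by applying the slanting estimate to $y_j-y_0$ and letting $j\to\infty$. □

## 3. Differential properties of $\Pi$

In this section we construct a candidate slanting function, estimate its remainder, and prove that $\Pi$ is B-differentiable.

If $\Pi(y)=0$, we set $G(y)=0$. Suppose that $x=\Pi(y)\ne0$. By (1), $C$ contains a ball with some center $x^\circ$ and radius $r^\circ>0$. Hence $\langle A_ix,x^\circ\rangle\le-r^\circ\|A_ix\|$ whenever $x\in\partial K_i$. In particular, two dependent normals are positively proportional and can be merged. We may therefore fix a representation
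$$y=x+\sum_{i\in\mathcal I}\lambda_iA_ix,\qquad\lambda_i>0,\quad x\in\partial K_i\quad(i\in\mathcal I), \tag{7}$$
where $\mathcal I\subset\{1,2\}$ and the vectors $A_ix$, $i\in\mathcal I$, are independent. Conversely, any such representation with $x\in C$ implies $x=\Pi(y)$. Pairing (7) with $x^\circ$, and using the triangle inequality for the opposite bound, we get
$$\|x\|\sum_{i\in\mathcal I}\lambda_i\asymp\|y-x\|. \tag{8}$$

Put
$$V=\{A_ix\mid i\in\mathcal I\}^\perp,\qquad W=I+\sum_{i\in\mathcal I}\lambda_iA_i .$$
By Lemma 2.1(b), $\langle Wg,g\rangle\ge\|g\|^2$ on $V$. We define $G(y)h$ to be the unique $g\in V$ with $Wg-h\perp V$; this is the usual linearization of the optimality system. The operator $G=G(y)$ is self-adjoint, and
$$0\le G\le I,\qquad G|_{V^\perp}=0,\qquad GW|_V=I|_V,\qquad Gy=Gx=x. \tag{9}$$
The last identities follow from $x\in V$, $Wx=y$ and $y-x\perp V$.

For a base point $y_0$ we write $y=y_0+h$, $x=\Pi(y)$ and
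$$R(h)=\Pi(y)-\Pi(y_0)-G(y)h .$$
The objects $\mathcal I,\lambda_i,V,W,G$ always refer to $y$.

**Proposition 3.1.** *If $\Pi(y_0)=0$, then $G$ is a slanting function of order $1$ at $y_0$.*

**Proof.** We have $R(h)=0$ if $x=0$, and also if $y_0=0$ by (9). So we may assume that $y_0\ne0$ and that there are $y_j\to y_0$ with $x_j=\Pi(y_j)\ne0$. Put $\hat x_j=x_j/\|x_j\|$. Since $\langle y_j,\hat x_j\rangle=\|x_j\|\to0$, we have $\langle y_0,\hat x_j\rangle\to0$.

Let $\|h\|\le\|y_0\|/4$ and $x\ne0$, and put $\hat x=x/\|x\|$ and $n=y-x$. Then $\|x\|\le\|h\|$ and $\|n-y_0\|\le2\|h\|$. Hence (8) gives $\|x\|\sum\lambda_i\gtrsim1$.

Let $g=G(h-\langle h,\hat x\rangle\hat x)$. By (9), $g\in V$ and $g\perp x$. Lemma 2.1(b) gives
$$\Big(\sum\lambda_i\Big)\|g\|^2\lesssim\langle Wg,g\rangle=\langle h,g\rangle,$$
so $\|g\|\lesssim\|h\|^2$. Since $\langle h,\hat x\rangle=\|x\|-\langle y_0,\hat x\rangle$, we have
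$$R(h)=\langle y_0,\hat x\rangle\hat x-g .$$

It remains to estimate $\langle y_0,\hat x\rangle$, which is nonpositive because $\Pi(y_0)=0$. By (7) and Lemma 2.1(c), $\langle n,\hat x_j\rangle\le-c\|\hat x-\hat x_j\|^2$ with $c>0$ independent of $h$ and $j$. As $n\perp\hat x$,
$$
\begin{aligned}
\langle y_0,\hat x_j\rangle-\langle y_0,\hat x\rangle&=\langle n-y_0,\hat x-\hat x_j\rangle+\langle n,\hat x_j\rangle\\
&\le2\|h\|\,\|\hat x-\hat x_j\|-c\|\hat x-\hat x_j\|^2\le\|h\|^2/c .
\end{aligned}
$$
Letting $j\to\infty$ finishes the proof. □

**Lemma 3.1.** *Let $x_0=\Pi(y_0)\ne0$. For small $h$,*
$$\|R(h)\|\lesssim\operatorname{dist}(x_0,V)+\|h\|^2 .$$
*Moreover, $\operatorname{dist}(x_0,V)\lesssim\|h\|^2$ unless $x_0$ is a contact point and $\mathcal I=\{1,2\}$.*

**Proof.** For small $h$ the $\lambda_i$ are bounded by (8), and $x_0\in\partial K_i$ for $i\in\mathcal I$. Put $v=x-x_0$, so that $\|v\|\le\|h\|$. From $Wx=y$ we get
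$$h-Wv=\sum_{i\in\mathcal I}\lambda_iA_ix_0-(y_0-x_0).$$
Thus $y_0-x_0$ is within $O(\|h\|)$ of $\operatorname{span}\{A_ix_0\mid i\in\mathcal I\}$. There are at most four such subspaces, so for small $h$ the vector $y_0-x_0$ belongs to this span. It follows that
$$h-Wv=\sum_{i\in\mathcal I}\eta_iA_ix_0\qquad\text{with }\eta_i=O(\|h\|).$$
Since $GA_ix_0=-GA_iv$ for $i\in\mathcal I$, we obtain $R(h)=(I-GW)v+O(\|h\|^2)$. The operators $I-GW$ are uniformly bounded and vanish on $V$. Also $\operatorname{dist}(v,V)=\operatorname{dist}(x_0,V)$, because $x\in V$. This proves the first claim.

For $i\in\mathcal I$ we have $q_i(x)=q_i(x_0)=0$, and so $\langle A_ix,x_0\rangle=-q_i(v)/2=O(\|h\|^2)$. Outside the exceptional case the vectors $A_ix_0$, $i\in\mathcal I$, are independent. The Gram matrix of the $A_ix$ then has a uniformly bounded inverse, which gives the second claim. □

To treat the exceptional case, let $\mathcal R$ be the set of $x\in\partial K_1\cap\partial K_2$ at which $A_1x$ and $A_2x$ are independent, and put $V_x=\{A_1x,A_2x\}^\perp$. Both $\mathcal R$ and $V_x$ are unchanged by positive scaling of $x$.

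**Lemma 3.2.** *Let $p$ be a contact point and put $d(v)=\operatorname{dist}(\ell,\mathbb RBv)$.*

(a) *For small $v\perp p$, we have $p+v\in\mathcal R$ if and only if*
$$2\langle\ell,v\rangle+q_1(v)=0,\qquad\langle Bv,v\rangle=0,\qquad Bv\neq0. \tag{10}$$
*In this case*
$$|\langle\ell,v\rangle|\asymp\|v\|^2,\qquad\operatorname{dist}(p,V_{p+v})\asymp\frac{\|v\|^2}{d(v)}. \tag{11}$$

(b) *Suppose that $\langle Bz_j,z_j\rangle=0$, $\langle\ell,z_j\rangle\ne0$ and $Bz_j\to\ell$. For large $j$ there are $v_j\perp p$ with $v_j\to0$, $p+v_j\in\mathcal R$ and*
$$\|v_j\|\gtrsim\frac{|\langle\ell,z_j\rangle|}{\|z_j\|},\qquad d(v_j)\le\|Bz_j-\ell\| .$$

**Proof.** (a) Put $x=p+v$. The two equations in (10) say that $q_1(x)=q_2(x)=0$. Since $Bv=A_2x-A_1x$, all three conditions are necessary.

Assume (10). The first equation and Lemma 2.1(d) give $|\langle\ell,v\rangle|\asymp\|v\|^2$. Let $m$ be the component of $A_1x=\ell+A_1v$ orthogonal to $Bv$. We have $v\perp Bv$ and $\langle A_1x,v\rangle=-\langle\ell,v\rangle$. Hence both $\|m\|$ and $d(v)$ are at least $|\langle\ell,v\rangle|/\|v\|\asymp\|v\|$. In particular $m\ne0$, so $x\in\mathcal R$. The two numbers differ by at most $\|A_1v\|$, and therefore $\|m\|\asymp d(v)$.

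Finally, $V_x^\perp$ has the orthogonal basis $m,Bv$, with $\langle p,Bv\rangle=0$ and $\langle p,m\rangle=\langle\ell,v\rangle$. So $\operatorname{dist}(p,V_x)=|\langle\ell,v\rangle|/\|m\|$, which proves (11).

(b) Projecting $z_j$ onto $p^\perp$ does not increase its norm and preserves $Bz_j$, $\langle Bz_j,z_j\rangle$ and $\langle\ell,z_j\rangle$. We may thus assume $z_j\perp p$. Since
$$|\langle\ell,z_j\rangle|=|\langle\ell-Bz_j,z_j\rangle|=o(\|z_j\|),$$
Lemma 2.1(d) gives $q_1(z_j)\asymp\|z_j\|^2$. The vectors $v_j=-2\langle\ell,z_j\rangle z_j/q_1(z_j)$ satisfy (10) and have the stated properties. □

**Proposition 3.2.** *$G$ is a slanting function of order $1$ at every $y_0\notin\Sigma$. If $y_0\in\Sigma$ and $B$ has closed range, then $G$ is a slanting function of order $1/2$ at $y_0$.*

**Proof.** By Proposition 3.1 and Lemma 3.1, we need only estimate $\operatorname{dist}(p,V_x)$ when $p=\Pi(y_0)$ is a contact point and $x\in\mathcal R$. For small $h$, the point $x$ is a positive multiple of $p+v$ with $v\perp p$ and $\|v\|\le2\|h\|$. So (11) applies.

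Case (i). If $p$ is not singular, then $d(v)\gtrsim1$, because $\mathbb RBv\subset\mathcal Z\cup\{0\}$. Hence $\operatorname{dist}(p,V_x)\lesssim\|h\|^2$.

Case (ii). Let $p$ be singular and let $B$ have closed range. Then $\ell=Bz_0$ for some $z_0$. Every $z$ has the form $z_0+w+w'$ with $Bw'=0$ and $\|w\|\lesssim\|Bz-\ell\|$, and then
$$\langle Bz,z\rangle=\langle\ell,z_0\rangle+2\langle\ell,w\rangle+\langle Bw,w\rangle .$$
Letting $Bz\to\ell$ with $\langle Bz,z\rangle=0$, we find that
$$\ell=Bz_0,\qquad\langle\ell,z_0\rangle=0. \tag{12}$$
Consequently $\langle Bz,z\rangle=0$ implies
$$|\langle\ell,z\rangle|=|\langle\ell,w\rangle|=\tfrac12|\langle Bw,w\rangle|\lesssim\|Bz-\ell\|^2 .$$
If $d(v)\le\|\ell\|/2$, choose $z\in\mathbb Rv$ with $\|Bz-\ell\|=d(v)$. Then $\|z\|\gtrsim1$ and
$$\|v\|\asymp\frac{|\langle\ell,v\rangle|}{\|v\|}=\frac{|\langle\ell,z\rangle|}{\|z\|}\lesssim d(v)^2 .$$
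The same bound is trivial if $d(v)>\|\ell\|/2$. Now (11) gives $\operatorname{dist}(p,V_x)\lesssim\|h\|^{3/2}$. □

**Proposition 3.3.** *$\Pi$ is B-differentiable at every point of $\mathcal H$.*

**Proof.** Outside $\Sigma$ this follows from Proposition 3.2, (4) and Lemma 2.3(b). On $\Sigma$ we use the standard comparison with a second-order model problem; see [12].

Let $y_0=p+\Lambda\ell$ with $p$ a contact point and $\Lambda\ge0$. Put $Q=\frac12\max\{q_1,q_2\}$. Near the origin, $C-p$ is given by $\langle\ell,v\rangle+Q(v)\le0$, and $\partial C-p$ is given by equality. Define
$$(\Omega,L)=\begin{cases}(\partial C-p,\ \ell^\perp),&\Lambda>0,\\ (C-p,\ \{v\mid\langle\ell,v\rangle\le0\}),&\Lambda=0.\end{cases}$$
A small vector $v$ in either of $\Omega,L$ can be moved into the other by adding a multiple of $\ell$ of size $O(\|v\|^2)$. For the move into $\Omega$ this follows from the intermediate value theorem.

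Let $\Psi(v)=\frac12\|v-h\|^2+\Lambda Q(v)$. By Lemma 2.1(b), $\Lambda Q$ is convex and nonnegative on $L$. So $\Psi$ has a unique minimizer $g=g(h)$ on $L$. It is positively homogeneous in $h$, and $\Psi(g)\le\Psi(0)$ gives $\|g\|\le2\|h\|$.

On $\Omega$ near the origin, $\Psi(v)$ differs from $\frac12\|p+v-y_0-h\|^2$ by a term independent of $v$. For small $h$ it is therefore minimized there by $v=\Pi(y_0+h)-p$. Move this $v$ to $\tilde v\in L$, and move $g$ to $\tilde g\in\Omega$. Each move changes $\Psi$ by $O(\|h\|^3)$. By strong convexity,
$$\tfrac12\|\tilde v-g\|^2\le\Psi(\tilde v)-\Psi(g)\le\Psi(v)-\Psi(\tilde g)+O(\|h\|^3)\le O(\|h\|^3).$$
Thus $\Pi(y_0+h)=p+g(h)+O(\|h\|^{3/2})$. □

## 4. S-semismooth properties of $\Pi$

In this section we prove that no choice of slanting function improves Proposition 3.2. The gap between order $1/2$ and complete failure comes from the following lemma on a single self-adjoint operator. The connectedness argument in its first step is of the kind used for Finsler's lemma and the S-lemma; see [13].

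**Lemma 4.1.** *Let $B$ be a bounded self-adjoint operator whose range is not closed. Let $\ell\ne0$ lie in the closure of $\{Bz\mid\langle Bz,z\rangle=0\}$, and put $\theta=10^{-3}$. Then there are vectors $z_j$ with*
$$\langle Bz_j,z_j\rangle=0,\qquad Bz_j\to\ell,\qquad|\langle\ell,z_j\rangle|>\theta\|z_j\|\,\|Bz_j-\ell\|. \tag{13}$$

**Proof.** Zero is an accumulation point of the spectrum $\sigma(B)$. Replacing $(B,\ell)$ by $(-B,-\ell)$ if necessary, we assume that it is a limit of positive spectral values.

For $\xi=(z,s)\in\mathcal H\times\mathbb R$ put $u=s\ell-Bz$. For $\varepsilon>0$ consider the quadratic forms
$$a(\xi)=2s\langle\ell,z\rangle,\qquad b(\xi)=2\langle Bz,z\rangle,$$
$$\kappa(\xi)=a(\xi)-b(\xi)=2\langle u,z\rangle,\qquad E_\varepsilon(\xi)=\varepsilon\|z\|^2+\varepsilon^{-1}\|u\|^2 .$$
The form $E_\varepsilon$ is positive definite and $|\kappa|\le E_\varepsilon$. Hence the symmetric bilinear form of $\kappa$ has norm at most $1$ with respect to the norm $E_\varepsilon^{1/2}$. We shall prove that there is no $\varepsilon_0>0$ for which
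$$b(\xi)=0\quad\Longrightarrow\quad|a(\xi)|=|\kappa(\xi)|\le\theta E_\varepsilon(\xi)\quad\text{for all }0<\varepsilon<\varepsilon_0. \tag{14}$$

Let us first see that this suffices. It yields $\varepsilon_j\to0$ and $\xi_j$ with $b(\xi_j)=0$ and $|a(\xi_j)|>\theta E_{\varepsilon_j}(\xi_j)$. After scaling, $\xi_j=(z_j,1)$, and then
$$|\langle\ell,z_j\rangle|>\theta\|z_j\|\|u_j\|,\qquad\theta\|u_j\|^2<2\varepsilon_j\|\ell\|\|z_j\| .$$
Along a subsequence on which $z_j$ is bounded, the second inequality gives $u_j\to0$. If there is no such subsequence, then $\|z_j\|\to\infty$. The first inequality bounds $u_j$, so $Bz_j/\|z_j\|\to0$. Since $\ell\in\overline{\operatorname{ran}B}$, we get $\langle\ell,z_j\rangle/\|z_j\|\to0$, and the first inequality gives $u_j\to0$. In both cases we obtain (13).

Suppose now that (14) holds.

*Step 1. The form $b$ has one strict sign on all the sets $U_\varepsilon=\{\kappa>\theta E_\varepsilon\}$, $0<\varepsilon<\varepsilon_0$.*

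First, $\sup\kappa/E_\varepsilon=1$, so $U_\varepsilon$ is not empty. Indeed, if $-\varepsilon\notin\sigma(B)$, the supremum is attained at $((B+\varepsilon I)^{-1}\ell,1)$, where $u=\varepsilon z$. If $-\varepsilon\in\sigma(B)$, it is approached by vectors $(w,0)$, where $w$ is an approximate eigenvector for $-\varepsilon$. These vectors have $b<0$.

By (14), $b$ does not vanish on $U_\varepsilon$. Given $\xi,\eta\in U_\varepsilon$, choose the sign of $\eta$ so that the bilinear form of $\kappa-\theta E_\varepsilon$ is nonnegative at $(\xi,\eta)$. The segment from $\xi$ to $\eta$ then lies in $U_\varepsilon$. As $b$ is even, it has a constant sign on $U_\varepsilon$. A point of $U_\varepsilon$ belongs to $U_{\varepsilon'}$ for all $\varepsilon'$ near $\varepsilon$, so this sign does not depend on $\varepsilon$.

*Step 2. The sign is not positive.*

If it were, Step 1 would show that $\sigma(B)$ misses $(-\varepsilon_0,0)$. Fix $\varepsilon\in(0,\varepsilon_0)$. Then $B^2+\varepsilon B\ge0$, so
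$$\Phi(z)=\|Bz-\ell\|^2+\varepsilon\langle Bz,z\rangle$$
is convex. Its gradient vanishes at $z_\varepsilon=(B+\varepsilon I)^{-1}\ell$. Since $(z_\varepsilon,1)\in U_\varepsilon$, we have $\Phi(z_\varepsilon)>0$. Hence $\|Bz-\ell\|^2\ge\Phi(z_\varepsilon)>0$ whenever $\langle Bz,z\rangle=0$, contrary to the hypothesis on $\ell$.

*Step 3. The sign is not negative.*

Suppose that it is. Fix $\varepsilon\in\sigma(B)\cap(0,\varepsilon_0)$ and write $E=E_\varepsilon$. There are vectors $\xi$, $\eta$ and $\omega=(w,0)$, each with $E=1$, such that
$$\kappa(\xi)\ge0.9,\qquad|a(\eta)|\ge1,\qquad b(\omega)=-\kappa(\omega)\ge0.9 .$$
Step 1 provides $\xi$, and an approximate eigenvector for $\varepsilon$ provides $\omega$. To find $\eta$, put
$$P=(B^2+\varepsilon^2I)^{-1},\qquad\eta_\pm=((B\pm\varepsilon I)P\ell,\,1).$$
The corresponding vectors $u$ are $\varepsilon(\varepsilon I\mp B)P\ell$. Therefore $E(\eta_\pm)=2\varepsilon\langle P\ell,\ell\rangle$, while $a(\eta_+)-a(\eta_-)=4\varepsilon\langle P\ell,\ell\rangle$. So a multiple of $\eta_+$ or $\eta_-$ serves as $\eta$.

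The identity
$$a(\xi+\eta/4)+a(\xi-\eta/4)-2a(\xi)=a(\eta)/8$$
shows that one of the three vectors on the left, say $\xi'$, has $|a(\xi')|\ge1/32$. It also satisfies $E(\xi')\le25/16$ and $\kappa(\xi')\ge0.9-\frac12-\frac1{16}>0.3$. Thus $\xi'\in U_\varepsilon$ and $b(\xi')<0$.

Since $b(\omega)>0$, the polynomial $r\mapsto b(\xi'+r\omega)$ has two roots of opposite signs. The function $r\mapsto a(\xi'+r\omega)$ is affine, because the second component of $\omega$ is zero. Hence at one of the roots, $\zeta=\xi'+r\omega$ satisfies $b(\zeta)=0$ and $|a(\zeta)|\ge1/32$. By (14),
$$(|r|+5/4)^2\ge E(\zeta)\ge1000/32,$$
and so $|r|>4$. But then $E(\zeta)\le2r^2$, whereas
$$-\kappa(\zeta)\ge0.9r^2-\tfrac52|r|-\tfrac{25}{16}\ge r^2/10 .$$
This contradicts (14). □

**Proposition 4.1.** *Let $y_0\in\Sigma$. Put $\rho=1/2$ if $B$ has closed range, and $\rho=0$ otherwise. There are nonzero $h_j\to0$ such that*
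$$\|\Pi(y_0+h_j)-\Pi(y_0)-\delta^+\Pi(y_0+h_j;h_j)\|\gtrsim\|h_j\|^{1+\rho}.$$

**Proof.** Write $y_0=p+\Lambda\ell$, where $p=\Pi(y_0)$. We first find $v_j\to0$ with $x_j=p+v_j\in\mathcal R$ and
$$\operatorname{dist}(p,V_{x_j})\gtrsim\|v_j\|^{1+\rho}. \tag{15}$$

Case (i). If the range of $B$ is not closed, apply Lemma 3.2(b) to the sequence of Lemma 4.1. This gives $d(v_j)\lesssim\|v_j\|$, and (15) follows from (11).

Case (ii). Let the range be closed. We claim that there is $w\perp\ell$ with $\langle Bw,w\rangle\ne0$. Otherwise $\langle Bz,z\rangle=2\langle\ell,z\rangle\langle m,z\rangle$ for some $m$ and all $z$, so that $Bz=\langle m,z\rangle\ell+\langle\ell,z\rangle m$. Every $z$ allowed in (2) would then satisfy $z\perp m$ and $Bz\in\mathbb Rm$. Since $p$ is singular, such $z$ exist and $\ell\in\mathbb Rm$. This contradicts $\langle\ell,z\rangle\ne0$.

With $z_0$ as in (12), put $z=z_0+\tau w+\beta\ell$. The equation $\langle Bz,z\rangle=0$ reads
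$$2\beta\|\ell\|^2+\langle B(\tau w+\beta\ell),\tau w+\beta\ell\rangle=0 .$$
By the implicit function theorem it has a solution with $|\beta(\tau)|\asymp\tau^2$ for small $\tau$. For this solution $\|Bz-\ell\|\lesssim|\tau|$ and $|\langle\ell,z\rangle|/\|z\|\gtrsim\tau^2$. Lemma 3.2(b), with $\tau=1/j$, gives $d(v_j)^2\lesssim\|v_j\|$. Again (15) follows from (11).

In both cases, set
$$y_j=x_j+\tfrac12(\Lambda+\|v_j\|)(A_1+A_2)x_j,\qquad h_j=y_j-y_0 .$$
Then $\Pi(y_j)=x_j$ and $\|v_j\|\le\|h_j\|\lesssim\|v_j\|$. The vector $y-\Pi(y)$ is a multiple of neither $A_1\Pi(y)$ nor $A_2\Pi(y)$ when $y=y_j$, and by continuity when $y$ is near $y_j$. For these $y$, (7) forces $q_1(\Pi(y))=q_2(\Pi(y))=0$. Taking directional derivatives, which exist by Proposition 3.3, gives $\delta^+\Pi(y_j;h_j)\in V_{x_j}$. Since also $x_j\in V_{x_j}$,
$$\|x_j-p-\delta^+\Pi(y_j;h_j)\|\ge\operatorname{dist}(p,V_{x_j}),$$
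and (15) completes the proof. □

We can now state the main result.

**Proposition 4.2.** *Let $K_1,K_2$ be Lorentz cones satisfying (1). The projection $\Pi$ onto $K_1\cap K_2$ is everywhere B-differentiable, and exactly one of the following holds.*

(a) *There is no singular contact point. Then $\Pi$ is everywhere s-semismooth, and $G$ has order $1$ at every point.*

(b) *There is a singular contact point and $B$ has closed range. Then $\Pi$ is everywhere s-semismooth, and $G$ has order $1$ outside $\Sigma$ and order $1/2$ on $\Sigma$. No slanting function in a neighborhood of a point $y_0\in\Sigma$ has order greater than $1/2$ at $y_0$.*

(c) *There is a singular contact point and the range of $B$ is not closed. Then $\Pi$ has no slanting function in any open set that meets $\Sigma$. It is s-semismooth exactly at the points outside $\overline\Sigma$. In particular, it is not s-semismooth at the origin.*

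**Proof.** The cases are exclusive by Lemma 2.2. The positive assertions follow from Propositions 3.2 and 3.3 and Lemma 2.3(c).

In (b), a slanting function of higher order would contradict Proposition 4.1 by Lemma 2.3(a). In (c), a slanting function in a neighborhood of $y_0\in\Sigma$ would satisfy (5) with $\rho=0$ and any given $c>0$, provided $r$ is small enough. This again contradicts Proposition 4.1 by Lemma 2.3(a). Finally, $0\in\overline\Sigma$ by (4). □

An invertible change of variables $x=P\tilde x$ replaces $\ell$, $B$ and $\mathcal Z$ by $P^*\ell$, $P^*BP$ and $P^*\mathcal Z$, so it preserves the three cases. Hence the failure in (c) cannot be repaired by passing to an equivalent inner product.

Case (a) includes every single Lorentz cone, by taking $S_1=S_2$. To realize the other cases, write $\mathcal H=\mathbb R^2\oplus X$ with points $(t,s,u)$ and $e=(1,1,0)/\sqrt2$. Then
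$$\mathbb K=\{(t,s,u)\mid t,s\ge0,\ \|u\|^2\le2ts\},\qquad J(t,s,u)=(-s,-t,u).$$
In both examples below $S_1=I$, the point $e$ is interior to both cones, and $p=(1,0,0)$ is a contact point with $\mu=1$ and $\ell=(0,-1,0)$.

**Example 4.1.** Let $X=\mathbb R^2$ and $S_2(t,s,u_1,u_2)=(t+s/2,\,s,\,u_1+s,\,\sqrt2u_2)$. Then $B(t,s,u_1,u_2)=(0,u_1,s,u_2)$. The vectors $z=(0,\tau^2/2,-1,\tau)$ with $\tau\downarrow0$ show that $p$ is singular. So case (b) occurs in $\mathbb R^4$.

**Example 4.2.** Let $\gamma>0$, and let $D\ge0$ be a bounded self-adjoint operator on $X$ whose range is not closed. Put $S_2(t,s,u)=(t+\gamma s/2,\,s,\,(I+D)^{1/2}u)$. Then
$$C=\{(t,s,u)\mid t,s\ge0,\ \|u\|^2\le2ts,\ \|u\|^2+\langle Du,u\rangle\le2ts+\gamma s^2\} \tag{16}$$
and $B(t,s,u)=(0,-\gamma s,Du)$. Choose $u_j$ in the spectral subspace of $D$ for $(0,1/j]$ with $\langle Du_j,u_j\rangle=1/\gamma$. Then $\|Du_j\|^2\le1/(j\gamma)$. The vectors $z_j=(0,1/\gamma,u_j)$ satisfy
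$$\langle Bz_j,z_j\rangle=0,\qquad\langle\ell,z_j\rangle=-1/\gamma,\qquad Bz_j\to\ell .$$
So case (c) occurs. For instance, take $X=H_0^1(0,1)$ with the norm $\|u'\|_{L^2}$. Case (c) then holds for the constraints $t,s\ge0$ and
$$\int_0^1|u'|^2\le2ts,\qquad\int_0^1\big(|u'|^2+u^2\big)\le2ts+s^2 .$$

**Corollary 4.1.** *Let $C=\{x\in\mathbb K\mid Sx\in\mathbb K\}$, with $S$ boundedly invertible.*

(a) *If (1) holds and $S-I$ has finite rank, then $\Pi$ is everywhere s-semismooth, with a slanting function of order $1/2$.*

(b) *Let $\mathcal H$ be infinite-dimensional and let $\varepsilon_1,\varepsilon_2,\dots$ be any positive numbers. One can choose $S$ so that (1) holds, $S-I$ is compact with $n$-th singular value at most $\varepsilon_n$ for every $n$, and $\Pi$ has no slanting function in any neighborhood of the origin.*

**Proof.** (a) At any contact point, $B$ is a finite-rank perturbation of $(\mu^{-1}-1)J$. It is therefore Fredholm or of finite rank, and its range is closed.

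(b) Choose $0<\varepsilon_n'\le\varepsilon_n$ decreasing to zero, and an orthonormal sequence $w_n$ in $X$. In Example 4.2 take $\gamma=2\varepsilon_1'$. Define $D$ by $(I+D)^{1/2}w_n=(1+\varepsilon'_{n+1})w_n$, with $D=0$ on the orthogonal complement of the $w_n$. The nonzero singular values of $S_2-I$ are the $\varepsilon_n'$. □

## 5. Convergence properties of Newton's method

In this section we show that the failure in Proposition 4.2(c) can destroy local convergence. The cycles resemble those of Kummer [10], but the objective and the two constraints are quadratic.

Let $w_n$ be an orthonormal sequence in $X$, and let $\sigma_n>0$ tend to zero. Define $D_0w_n=\sigma_nw_n$, with $D_0=0$ on the orthogonal complement. Fix $0<\gamma\le160/3$, and let $C$ be the cone (16) with $D=\frac\gamma2D_0$. With $p=(1,0,0)$ and $\ell=(0,-1,0)$ as before, put
$$\chi=\frac{40}3-\frac\gamma4\ge0,\qquad M(t,s,u)=3(t,s,u)+(0,0,\chi D_0u),$$
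$$T(x)=M(x-p)-\ell,\qquad F(x)=x-\Pi(x-T(x)).$$
Since $M\ge3I$ and $\Pi(p+\ell)=p$, the point $p$ is the unique solution of (3). For $\gamma=160/3$ we simply have $M=3I$.

**Proposition 5.1.** *Every neighborhood of $p$ contains distinct points $x_+,x_-$ with the following properties. The mapping $F$ is smooth near both points, $F'(x_\pm)$ is invertible with $\|F'(x_\pm)^{-1}\|\le\|M-I\|/2$, and*
$$x_\pm-F'(x_\pm)^{-1}F(x_\pm)=x_\mp .$$

**Proof.** Write $\sigma=\sigma_n$ and $\phi=\sqrt{2\sigma}$, with $n$ large. We identify $L_n=\mathbb R^2\oplus\mathbb Rw_n$ with $\mathbb R^3$. This subspace is invariant under $A_1$, $A_2$ and $M$. The vectors $r_\pm=(1,\sigma,\pm\phi)$ lie on both boundaries. Put
$$x_\pm=\tau r_\pm,\qquad\tau=\frac{3-\sigma}{3(1+\sigma)^2+2\chi\sigma^2}=1-\frac73\sigma+O(\sigma^2).$$
Then $x_\pm\to p$ as $n\to\infty$, and $\tau$ is chosen so that $\langle T(x_\pm),r_\pm\rangle=0$.

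We locate the projection of
$$y=x_+-T(x_+)=\big(3-2\tau,\ -1-2\tau\sigma,\ -(2+\chi\sigma)\tau\phi\big).$$
The vectors $r_-$, $A_1r_-=(-\sigma,-1,-\phi)$ and $m=(\phi,-\phi,1-\sigma)$ form an orthogonal basis of $L_n$. Also $Br_-=(0,-\gamma\sigma,-\gamma\sigma\phi/2)$, and
$$\langle m,Br_-\rangle=\tfrac12\gamma\sigma\phi(1+\sigma),$$
$$\langle m,y\rangle=\phi\big[4-\tau(1-\sigma)(4+\chi\sigma)\big]=\sigma\phi\big(\tfrac14\gamma+O(\sigma)\big).$$
Hence $A_1r_-$ and $A_2r_-$ are independent, and $y=\alpha r_-+\beta A_1r_-+\nu Br_-$ with $\nu\to1/2$. Since $y\to p+\ell$ and $Br_-\to0$, we have $\alpha,\beta\to1$. So for large $n$ all coefficients in
$$y=\alpha r_-+(\beta-\nu)A_1r_-+\nu A_2r_-$$
are positive. By (7), $\Pi(y)=\alpha r_-$, $\mathcal I=\{1,2\}$ and $V^\perp=L_n\cap r_-^\perp$.

The two normals are independent and $W$ is coercive on $V$. The implicit function theorem therefore applies to the system consisting of the equation in (7) and $q_1(x)=q_2(x)=0$. The multipliers remain positive nearby, so $\Pi$ is smooth near $y$, with derivative $G=G(y)$. With $N=M-I\ge2I$ we obtain
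$$F'(x_+)=I+GN=(N^{-1}+G)N .$$
As $G\ge0$, this operator is invertible and its inverse has norm at most $\|N\|/2$.

By (9), $Gy=\Pi(y)$ and $Gx_-=x_-$. Moreover $GT(x_-)=0$, since $T(x_-)\in L_n\cap r_-^\perp$. Therefore
$$F(x_+)+F'(x_+)(x_--x_+)=x_--\Pi(y)-G\big(x_--T(x_-)-y\big)=0 .$$
Thus the Newton step maps $x_+$ to $x_-$. The symmetry $u\mapsto-u$ gives the corresponding assertions at $x_-$. □

Since $F$ is smooth near $x_\pm$, these cycles occur for every generalized Jacobian that reduces to $F'$ wherever $F$ is continuously differentiable. The proposition concerns the undamped method for the natural residual. It makes no claim about damped methods or about formulations with explicit multipliers.
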